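# Normal mixture complexity of the lognormal and related densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many normal components, with free means and variances, are needed to approximate a density on the positive half-line to accuracy $\epsilon$ in $L^p$. For a class of analytic densities that includes the lognormal, gamma, inverse Gaussian and $F$ families, the number is asymptotic to an explicit universal constant times an area determined by the log density. We then consider the alternating kernel and mixture algorithm on lognormal data, with threshold $n^{-a}$, $0<a<4/5$, and exact minimization over slowly expanding compact parameter sets. It selects a number of components asymptotic in probability to a known multiple of $(\log n)^{3/2}$, the least possible for the accuracy it attains.

*Keywords:* Mixture model; Mixture complexity; Filtered kernel estimator; Heat equation

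## 1. Introduction

Normal mixtures are routinely fitted to incomes, lifetimes and other positive measurements whose densities are not finite mixtures. The number of components reported is then a cost of approximation, and it must grow with the sample size. Priebe and Marchette (2000) give an example. On standard lognormal samples, their alternating kernel and mixture (AKM) estimator used 4.36 components on average at $n=100$ and 7.31 at $n=1000$. Their Lemma A.1 asserts that the count diverges, but gives no rate.

In this article we ask what law such counts follow, and whether any mixture could do with fewer components. The answer rests on an exact asymptotic formula for best approximation by normal mixtures.

### 1.1. Finite mixture approximation

Let $\varphi(x;\mu,v)$ be the normal density with mean $\mu$ and variance $v$, and put $\varphi_v=\varphi(\cdot\,;0,v)$. Let $\mathscr N_m$ be the class of normal mixture densities with at most $m$ components and no restriction on the means or variances. The *complexity* of a density $f$ at accuracy $\epsilon$ is
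$$m_p(\epsilon)=\min\{m:\ \|g-f\|_p\le\epsilon\ \text{ for some } g\in\mathscr N_m\}.$$

Upper bounds by moment matching are standard in the theory of mixture sieves (Ghosal and van der Vaart, 2001). Ma et al. (2024) obtain lower bounds that match within constant factors. Their components share one fixed variance, and their targets are location mixtures with that variance.

Free variances have been studied mainly for sums of Gaussians with *signed* coefficients (Hangelbroek and Ron, 2010). The closest work is that of Darrow (2026), on uniform approximation of piecewise analytic functions on a bounded interval. If the first unmatched derivative at the $i$th join has order $k_i$, he shows that the best error with $N$ signed terms is $\exp\{-(\pi+o(1))(N/\sum k_i^{-1})^{1/2}\}$. This is a Gaussian counterpart of the root-exponential rate of Newman (1964).

Signed sums are not mixtures, and the lognormal density is not piecewise analytic, since all its derivatives vanish at zero. We know of no earlier determination of $m_p(\epsilon)$ for the lognormal, even in order of magnitude. Nor do we know of a sharp constant for positive weights and free variances.

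### 1.2. Alternating kernel and mixture estimators

A filtering mixture $g=\sum_t w_t\varphi(\cdot\,;\mu_t,\sigma_t^2)$ has filter functions $\rho_t=w_t\varphi(\cdot\,;\mu_t,\sigma_t^2)/g$. The filtered kernel estimator of Marchette et al. (1996) is
$$\hat g(x)=n^{-1}\sum_{i=1}^n\sum_t\rho_t(X_i)\,\varphi(x;X_i,h^2\sigma_t^2),$$
where $h$ minimizes the asymptotic mean integrated squared error computed as though $g$ were the true density.

The AKM algorithm starts from the normal density $\hat f^1$ with the sample mean and variance. Given $\hat f^m$, it forms the estimator $\hat g^m$ filtered by $\hat f^m$. It then takes $\hat f^{m+1}$ to be a closest mixture to $\hat g^m$ in $L^2$ from a class $\mathscr F_{m+1}\subset\mathscr N_{m+1}$. The output $\hat m_n$ is the first $m$ with $\|\hat f^{m+1}-\hat f^m\|_2^2<c_n$. Priebe and Marchette (2000), and James et al. (2001) for a related procedure, study convergence of the complexity estimate when the true density is a finite mixture.

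### 1.3. Mixtures and heat flow

A normal mixture is the temperature at time zero produced by point sources of heat, with a component of variance $v$ released at time $-v$. Kalai et al. (2010) used the heat equation to bound the number of crossings of two finite mixtures, and Lindsay and Roeder (1997) studied related oscillation properties.

Our lower bound combines a count of nodal regions in the manner of Sturm and Nickel (1962) with the alternation argument of de la Vallée Poussin. Like Darrow's, it counts components separately in each range of scales. Our upper bound uses the sweeping of measures from parabolic potential theory (Doob, 1984) and rational Gauss quadrature (Gautschi, 1993). What is new is the use of the constraint imposed by positivity: mass that a component spills onto the negative axis cannot be cancelled.

Section 2 states the two theorems, Section 3 evaluates them for standard families, and Section 4 discusses their scope. Proofs are in the appendix.

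## 2. Complexity results

Call a density $f$ *regular* if it vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and its elasticity $q(x)=xf'(x)/f(x)$ is nonincreasing and extends holomorphically to $\operatorname{Re}z>0$ with
$$|q(z)|\le C_0\,(1+|q(x)|)\max(|z|/x,\ x/|z|)^2\qquad(x>0,\ \operatorname{Re}z>0).\tag{1}$$
Monotonicity of $q$ says that $\log X$ has a log-concave density. Define
$$A(x)=x^{1/p}f(x),\qquad S(L)=\int_0^\infty\big(L+\log A(x)\big)_+\frac{dx}{x},$$
and
$$\beta=\max_{0<\theta<\pi/4}\theta(1-\tan^2\theta)\approx0.3508,\qquad \kappa=\frac1{2\pi\beta}\approx0.4537.$$
Thus $S(L)$ is the area above the level $-L$ in a log–log plot of $A$.

**Theorem 1.** *Let $f$ be regular and $1\le p\le\infty$, and suppose that $A(x)\to0$ as $x\downarrow0$. Then*
$$m_p(\epsilon)\sim\kappa\,S(\log(1/\epsilon))\qquad\text{as }\epsilon\to0.$$

For finite $p$, the condition on $A$ says that $f\in L^p$.

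The formula has a local explanation. Put $\Lambda=\log(A(x)/\epsilon)$. The components that carry the mass near $x$ need $\mu^2/2v\ge\Lambda$, to first order, or they spill too much below zero. At this limiting width it takes $\kappa\Lambda$ of them per unit of $\log x$ to keep the ripple between them below $\epsilon$. The theorem shows that no other arrangement does better.

For the AKM algorithm, let $\mathscr F_m$ consist of the members of $\mathscr N_m$ with variances in $[l,1/l]$ and means in $[-1/l,1/l]$, where
$$l=l_n=\exp\{-(\log n)^{2/3}\}.$$
Priebe and Marchette index their variance bounds by $m$ and leave the means free. We index the bounds by $n$, and we bound the means so that the minima are attained.

**Theorem 2.** *Let $X_1,\dots,X_n$ be independent with lognormal density $f$, and let $\tau^2=\operatorname{Var}\log X_1$. Run the AKM algorithm with exact minimization over these classes and with $c_n=n^{-a}$, $0<a<4/5$. Then*
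$$\frac{\hat m_n}{(\log n)^{3/2}}\longrightarrow\frac23\,\kappa\,\tau\,a^{3/2}\quad\text{in probability},\qquad \|\hat f^{\hat m_n}-f\|_2^2=n^{-a+o_P(1)}.$$

The range of $a$ is the one that Priebe and Marchette use in their proof of consistency for a finite mixture.

By Theorem 1, every normal mixture with integrated squared error $n^{-a+o(1)}$ has at least $(\tfrac23\kappa\tau a^{3/2}+o(1))(\log n)^{3/2}$ components. The algorithm is therefore asymptotically as parsimonious as its accuracy allows, although it looks only one component ahead. Most of the work in Theorem 2 is to show that it cannot halt early at a step where one more component happens to help little.

## 3. Examples

Condition (1) can be read from the second column of Table 1, where $L=\log(1/\epsilon)$ and scale parameters are suppressed. The shape parameters must be such that $A(0+)=0$.

**Table 1.** Complexity of some standard densities

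| Family | $q(z)$ | Leading term of $m_p(\epsilon)$ |
|---|---|---|
| Lognormal | $-1-\tau^{-2}\log z$ | $\frac{4\sqrt2}{3}\kappa\tau L^{3/2}$ |
| Gamma, shape $k$ | $k-1-z$ | $\kappa L^2/\{2(k-1+1/p)\}$ |
| Weibull, shape $k\le2$ | $k-1-kz^k$ | $\kappa L^2/\{2(k-1+1/p)\}$ |
| Inverse gamma, shape $k$ | $-k-1+1/z$ | $\kappa L^2/\{2(k+1-1/p)\}$ |
| $F$, with $2j$ and $2k$ degrees of freedom | $j-1-(j+k)z/(1+z)$ | $\frac{\kappa L^2}{2}\big(\frac1{j-1+1/p}+\frac1{k+1-1/p}\big)$ |
| Inverse Gaussian | $-\frac32-b(z-1/z)$ | $2\kappa L\log L$ |

For instance, the least integrated squared error of an $m$ component mixture for the exponential density is $\exp\{-(2+o(1))\sqrt{m/\kappa}\}$.

The table also shows the price of positive weights. In the uniform norm, a corner costs $L^2/\pi^2$ signed Gaussians by Darrow's formula. The corner of $xe^{-x}$ at the origin costs $\kappa L^2/2$ mixture components, which is more by the factor $\pi/(4\beta)\approx2.24$.

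For lognormal data, growth like $(\log n)^{3/2}$ multiplies the count by 1.84 between $n=100$ and $n=1000$. Table 5 of Priebe and Marchette (2000) gives the ratios $7.31/4.36=1.68$ for AKM and $5.55/2.89=1.92$ for its Bayesian competitor. This agreement is only suggestive. Those samples are small, and the AKM runs used an AIC stopping rule and local optimization, which Theorem 2 does not cover.

## 4. Discussion and conclusions

For a regular density on the half-line, the number of normal components needed has an exact first-order law. One constant serves for all such densities and all $L^p$ norms, and the density enters only through the area $S$. The lognormal's complexity is proportional to $\tau$, so a large fitted complexity for income data may reflect dispersion on the log scale and need not indicate subpopulations.

We have not treated Hellinger or Kullback–Leibler loss, densities with two finite endpoints, or second-order terms. Theorem 2 concerns lognormal data only. It also leaves open thresholds with $a\ge4/5$, where the error of the kernel estimate is no longer negligible.

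## Appendix

### A.1. Preliminaries

The letter $C$ denotes constants that depend only on $f$ and $p$, with subscripts for any further dependence. We take $L$ large and $\eta>0$ small and fixed. Put
$$Q=1+|q|,\qquad [x_0,x_1]=\{A\ge e^{-L}\},\qquad \Delta=\log(x_1/x_0).$$
As a function of $\log x$, $\log A$ is concave, has slope $q+1/p$, and tends to $-\infty$ at both ends. By (1), $Q$ changes by at most a factor $C$ over a unit interval of $\log x$. These facts give the following.

(i) $\Delta\to\infty$, $S(L)\asymp L\Delta$, and $S((1+\eta)L)\le(1+3\eta)S(L)$.

(ii) On $[x_0,x_1]$ we have $|\log x|+|\log f|\le CL$ and $Q\le CL/(1+t)$, where $t$ is the distance from $\log x$ to the nearer of $\log x_0$ and $\log x_1$.

(iii) The $L^p$ norm of $f$ outside $[x_0,x_1]$ is at most $Ce^{-L}$, and $\int_{x_1}^\infty f\ge x_1^{1-1/p}e^{-L}/(CL)$.

A *block* is an interval $J_i=[R^i,R^{i+1}]$, where $R$ is a large constant.

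We work in the half-plane of points $(x,s)$ with $s\ge0$, and write $\lambda=x^2/2s$, with $\lambda=\infty$ when $s=0$. Time runs from large $s$ down to zero. A function $U$ is *caloric* if $\partial_sU+\frac12\partial_x^2U=0$. It is *supercaloric* if it is continuous and this expression is nonpositive as a distribution. We use the maximum principle, and the fact that a minimum of supercaloric functions is supercaloric (Doob, 1984).

A sum $g=\sum w_j\varphi(\cdot\,;\mu_j,v_j)$ with $w_j>0$ is the value at $s=0$ of
$$u(x,s)=\sum_{v_j>s}w_j\varphi(x;\mu_j,v_j-s),\tag{A.1}$$
which is caloric away from its *sources* $(\mu_j,v_j)$. We first extend $f$ in the same way.

**Proposition A.1.** *There are a constant $K\ge1$ and a continuous function $U$ on $\{x>0,\ \lambda\ge KQ(x)\}$, caloric in the interior, with $U(x,0)=f(x)$ and*
$$|\log(U(x,s)/f(x))|\le KQ(x)^2/\lambda\le Q(x).$$

**Proof.** By (1), $\log f$ extends to $\operatorname{Re}z>0$, and $|\log f(z)-\log f(x)|\le CQ(x)|z|^2/x^2$ for $|z|\ge x/2$. Define
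$$U(x,s)=\frac1{i\sqrt{2\pi s}}\int f(z)\,e^{(z-x)^2/2s}\,dz.$$
The path comes in along the ray through $1-2i$, rises from $\xi(1-2i)$ to $\xi(1+2i)$, and leaves along the ray through $1+2i$. The value does not depend on $\xi>0$.

For $z=r(1\pm2i)$ with $r\ge x/2$, we have $\operatorname{Re}(z-x)^2\le-3r^2$. So for large $K$ the integral converges locally uniformly, and $U$ is real and caloric.

By the intermediate value theorem we can choose $\xi$ with $\xi-x+sq(\xi)/\xi=0$ and $|\xi-x|\le CxQ/\lambda\le x/4$. The rays then contribute $O(e^{-\lambda})f(x)$. At $z=\xi+iv$ on the vertical segment, Cauchy's estimate for $(\log f)''$ shows that the integrand is
$$f(\xi)\,e^{(\xi-x)^2/2s}\exp\{-(1+O(Q/\lambda))\,v^2/2s\}.$$
The segment therefore contributes $f(x)\exp O(Q^2/\lambda)$. This proves the bound, and the bound gives continuity at $s=0$. □

### A.2. The lower bound in Theorem 1

Consider a region $D=\{b_1\le x\le b_2,\ \lambda\ge\Lambda'\}$ with $b_1>0$. Its *base* is the edge $s=0$, and its *rim* is the top together with the two sides.

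**Lemma A.1.** *Let $V$ be continuous on $D$ and caloric inside. Let $u$ be as in (A.1), with no source on the rim. Suppose that $u<V$ on the rim, and that $u-V$ has signs $+,-,\dots,-,+$ at $2k-1$ increasing points of the base. Then at least $k$ sources lie in $D$.*

**Proof.** We may assume that the sources are distinct. Replace each term whose source is in $D$ by its average over variances in $[v_j,v_j+\zeta]$. For small $\zeta$ the strict inequalities persist. The difference $Y=u-V$ is now continuous and supercaloric, and it is caloric off finitely many disjoint vertical segments.

On its own segment an averaged term equals $w_j\zeta^{-1}\sqrt{2(v_j+\zeta-s)/\pi}$. Its slope there is at least of order $\zeta^{-3/2}$, while the rest of $Y$ has bounded slope. Hence $Y$ is monotone along each segment, and each segment meets at most one connected component of $\{Y>0\}$.

By the maximum principle, every component of $\{Y>0\}$ meets a segment. By the minimum principle, every component of $\{Y<0\}$ meets the rim. Each of the negative base points is thus joined to the rim by an arc on which $Y<0$. These arcs separate the $k$ positive points, which therefore lie in different components of $\{Y>0\}$. □

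The next lemma includes a parameter $\gamma$ that is needed only for Theorem 2.

**Lemma A.2.** *Fix $0<\eta<1/10$, $0\le\gamma\le1$ and $C_1\ge1$. There is a constant $b$, depending only on $C_1$, such that the following holds for each $R>e^b$ and all sufficiently large $\Lambda$. Let $g$ be a positive combination of $m\le\Lambda^3$ normal densities, with total weight at most $e^{C_1\Lambda}$. Let $U\ge1$ be continuous on $\{1\le x\le R,\ \lambda\ge\Lambda-1\}$ and caloric inside. Suppose that*
$$g(y)\le e^{-(1+3\eta)\Lambda}\ \text{ for some }y\in[-\eta,0],\qquad \int_1^R|g-U(\cdot,0)|\le e^{-(1+\gamma+\eta)\Lambda}.$$
*Then at least $\kappa(1+\beta\gamma)\Lambda(\log R-b)$ of the means lie in $(1,R)$.*

**Proof.** Choose $b_1\in[1,2]$, $b_2\in[R/2,R]$ and $\Lambda'\in[\Lambda-1,\Lambda]$ so that
$$|\mu_j-b_1|,\quad|\mu_j-b_2|,\quad|\mu_j^2/2v_j-\Lambda'|\ \ge\ 1/(4m)\quad\text{for all }j.$$
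Let $D$ be the corresponding region. On its sides, $u\le4me^{C_1\Lambda}$.

*The mixture is small on the top.* For $v>s$, the Cauchy–Schwarz inequality gives
$$\frac{(y-\mu)^2}{v}\le\frac{(y-x)^2}{s}+\frac{(x-\mu)^2}{v-s},$$
and hence
$$\varphi(x;\mu,v-s)\le\sqrt{v/(v-s)}\;e^{(x-y)^2/2s}\,\varphi(y;\mu,v).$$
So on the top, the terms with $v_j-s\ge\Lambda^{-20}v_j$ total at most $\Lambda^{10}e^{(1+\eta)^2\Lambda}g(y)=o(1)$.

Any other nonzero term has $|x-\mu_j|\ge\Lambda^{-6}x$, since otherwise $|\mu_j^2/2v_j-\Lambda'|=O(\Lambda^{-5})$. Such a term is at most $w_je^{-\Lambda^8}$. Thus $u<1/2$ on the top.

*An oscillating caloric function.* Put $\omega=(\Lambda-2)(1/\beta+\gamma)$ and
$$H(x,s)=\int(x+iv)^{i\omega}\varphi_s(v)\,dv=\frac1{i\sqrt{2\pi s}}\int z^{i\omega}e^{(z-x)^2/2s}\,dz.$$
This function is caloric, and $H(x,0)=x^{i\omega}$. Move the vertical path to the hyperbola $z=x(\xi+iv)$, where $\xi^2-v^2=\xi\ge1$. With $\theta=\arg z$, on this path
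$$\operatorname{Re}\frac{(z-x)^2}{2s}=-\lambda(\xi-1),\qquad \xi=\frac1{1-\tan^2\theta}.$$
The definition of $\beta$ gives $|\theta|\le\beta\xi$, and also $|\theta|<1$. The modulus of the integrand is therefore at most $\exp\{(1+\gamma)\Lambda-(\lambda-\Lambda+2)(\xi-1)\}$. Integrating, we obtain
$$|H|\le C\sqrt\Lambda\,e^{(1+\gamma)\Lambda}\quad\text{on }D.$$
With $\delta=e^{-(1+\gamma+\eta/2)\Lambda}$, it follows that $\delta|H|\le1/2$ on $D$.

*Barriers for the sides.* Let $N=\lfloor\Lambda/10\rfloor$, and let $He_N$ be the monic Hermite polynomial for the standard normal weight. For a constant $b'$, define the caloric functions
$$Z_1=e^{\Lambda(b'-x)-\Lambda^2s/2},\qquad Z_2=(b'/R)^Ns^{N/2}He_N(x/\sqrt s).$$
The zeros of $He_N$ lie in $[-2\sqrt N,2\sqrt N]$, so $Z_2\ge(b'x/2R)^N$ on $D$.

Choose $b'$, depending only on $C_1$, so that $Z_1$ exceeds $e^{(C_1+1)\Lambda}$ on the left side and $Z_2$ does so on the right side. Then choose $b$ so that $Z_1+Z_2\le e^{-3\Lambda}$ on the part of the base where $e^{b/3}\le x\le Re^{-b/3}$.

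*Counting.* The function $V=U+\delta\operatorname{Re}H+Z_1+Z_2$ exceeds $u$ on the whole rim. On the part of the base just described, consider the maximal intervals on which $|\cos(\omega\log x)|\ge1/2$. Each complete one has length at least $1/\omega$, and so contains a point at which $|g-U|<\delta/4$. At that point $u-V$ and the cosine have opposite signs.

Lemma A.1 now yields at least $(\log R-2b/3)\,\omega/2\pi-2$ sources in $D$. For large $\Lambda$ this exceeds the stated number. □

Now suppose that $g\in\mathscr N_m$ and $\|g-f\|_p\le e^{-L}$. We may assume that $m\le\kappa S(L)=O(L^2)$. Put $\Lambda_i=L+\log A(R^i)$. Call $J_i$ *central* if
$$J_i\subset[x_0e^{\sqrt\Delta},\,x_1e^{-\sqrt\Delta}]\quad\text{and}\quad\Lambda_i\ge\eta L.$$
By (i), the sum of $\Lambda_i\log R$ over the central blocks is at least $(1-C\eta)S(L)$.

Fix a central block, and let $\xi=R^i$ and $\Lambda=\Lambda_i/(1+4\eta)$. By (ii), $Q=o(L)$ on the block. Proposition A.1 then gives $U=f(\xi)e^{o(L)}$ above the block wherever $\lambda\ge\Lambda-1$.

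Rescale $(x,s)$ by $(\xi,\xi^2)$, and divide $g$ and $U$ by the minimum of $U$ over this region. The total weight of $g$ becomes at most $e^{CL}$, so we may take $C_1=C/\eta$. By Hölder's inequality, the integral of the rescaled $|g-f|$ over $[-1,R]$ is at most $e^{-\Lambda_i+o(L)}$. Since $f$ vanishes on $[-\eta,0]$, both hypotheses of Lemma A.2 hold with $\gamma=0$. Summing over the central blocks gives
$$m\ge(1-C\eta)(1-b/\log R)\,\kappa S(L).\tag{A.2}$$
Letting $R\to\infty$ and then $\eta\to0$ proves the lower bound. □

### A.3. The upper bound in Theorem 1

We first approximate $f$ by a continuous mixture whose sources lie on a curve, and then discretize the mixing measure. The constants $B,K',M,B',R,M'$ are chosen in that order, each sufficiently large in terms of $\eta$ and its predecessors.

*Step 1: a positive mixing measure.* By (ii), we can choose $B$ so that $KQ\le\eta L/8$ on $[Bx_0,x_1/B]$. Let
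$$\Omega'=\{x_0<x<x_1,\ \lambda>K'L\}\cup\{Bx_0<x<x_1/B,\ \lambda>\eta L/4\}.$$
For large $K'$, Proposition A.1 gives $|\log(U/f)|\le\eta L/8$ on the closure of $\Omega'$. There we have
$$e^{-CL}\le x^{-1/p}e^{-L-\eta L/8}\le U\le e^{CL}.$$

The function $E_\alpha=e^{\alpha x-\alpha^2s/2}$ is caloric, and $E_\alpha\le e^\lambda$. With $\alpha_1=\eta L/(4Bx_0)$, define
$$W_1=e^{-(1+\eta)L}\int_{1/x_1}^{\alpha_1}\alpha^{1/p-1}E_\alpha\,d\alpha,$$
$$W_2=e^{-(1+\eta)ML}E_{ML/x_0},\qquad W_3=e^{(1-\eta)ML}E_{-ML/x_1},$$
and put $W=\min(W_1+W_2,\,W_3)$.

We claim that $W<U$ on the boundary of $\Omega'$, taken relative to the half-plane. Each boundary point has $x\in\{x_0,x_1\}$ or $\lambda\le K'L$.

- If $x\ge x_1/B$, then $W_3\le e^{-\eta ML}$. This is immediate at $x=x_1$. Elsewhere it follows from $s\ge x_1^2/(2B^2K'L)$.
- If $x<x_1/B$, then $W_2\le e^{-\eta ML}$. Moreover, either $x\le Bx_0$ or $\lambda=\eta L/4$. In both cases $W_1\le CL^2x^{-1/p}e^{-L-3\eta L/4}$.

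This proves the claim. Hence the function $V$ equal to $\min(U,W)$ on $\Omega'$ and to $W$ elsewhere is supercaloric. It decays exponentially in $|x|+s$. By Duhamel's formula, the positive measure $G=-(\partial_s+\frac12\partial_x^2)V$ on $\{s>0\}$ satisfies
$$V(x,0)=\int\varphi(x;\mu,v)\,G(d\mu,dv)\quad\text{a.e.}$$

On $[x_0,x_1]$ we have $V(\cdot,0)\le f$. Outside this interval, use $W_1+W_2$ on the left and $W_3$ on the right. Direct integration shows that there $V(\cdot,0)$ has $L^p$ norm at most $e^{-L-\eta L/2}$ and integral at most $x_1^{1-1/p}e^{-L-\eta L/2}$. By (iii), the total mass of $G$ is less than one.

*Step 2: a region free of sources.* Call $J_i$ an *inner* block if it lies in $[B'x_0,x_1/B']$. Call the other blocks that meet $[x_0,x_1]$ *end* blocks; their number is bounded. Set
$$\lambda_i=(1+2\eta)L+\max_{J_i}\log A\ \ \text{(inner blocks)},\qquad \lambda_i=M'L\ \ \text{(end blocks)}.$$
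For inner blocks, $2\eta L\le\lambda_i\le2L$. Let $\Omega$ be the union of the sets $\{x\in J_i,\ \lambda\ge\lambda_i\}$, restricted to $(1+2\eta)x_0\le x\le(1-2\eta)x_1$. Then $\Omega\subset\Omega'$. The following bounds hold on $\Omega$.

- Suppose that $x\ge B'x_0$, and put $k=(1+2\eta)L+\log A(x)$, so that $\lambda\ge k$. Every $\alpha\in[2k/x,(2k+1)/x]$ is in the range of integration for $W_1$ and has $E_\alpha\ge e^{k-1}$. Hence $W_1\ge f(x)e^{\eta L}/(CL)>U$.
- Suppose that $x<B'x_0$. Then $\lambda\ge M'L$, so $(ML/x_0)^2s/2\le L$ and $W_2\ge e^{(\eta M-1)L}>U$.
- Everywhere on $\Omega$ we have $(ML/x_1)^2s/2\le L$. This follows from the choice of $B'$ above inner blocks, and from that of $M'$ above end blocks. Hence $W_3\ge e^{(\eta M-1)L}>U$.

So $V=U$ near $\Omega$, and $G$ gives $\Omega$ no mass.

*Step 3: sweeping.* Start a particle according to $G$, and let it move as a Brownian motion while $s$ runs down to zero. Its final position has density $V(\cdot,0)$.

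The *roof* of $\Omega$ consists of the arcs $\lambda=\lambda_i$ and the vertical steps joining them. Let $G_1$ be the distribution of the point of first entry into $\Omega$, restricted to entry through the roof. By the strong Markov property,
$$g_1=\int\varphi(\cdot\,;\mu,v)\,G_1(d\mu,dv)\le V(\cdot,0).$$

On the base of $\Omega$, the difference $f-g_1$ comes from particles that entered through one of the two outer sides. These have remaining variance at most $x^2/(2M'L)$ on entry at $x$. For large $M'$, their contribution to the interval $[(1+3\eta)x_0,(1-3\eta)x_1]$ has $L^p$ norm at most $e^{-2L}$.

On the rest of $[x_0,x_1]$ we have $0\le f-g_1\le f$, and $A\le e^{-(1-C\eta)L}$ by (ii). Together with (iii) and Step 1, this gives
$$\|f-g_1\|_p\le e^{-(1-C\eta)L}.\tag{A.3}$$

*Step 4: quadrature.*

**Lemma A.3.** *Fix $0<\theta<\pi/4$ and $\eta>0$. Let $\ell$ be sufficiently large, and then let $N$ be sufficiently large. Suppose that $F$ is holomorphic on $|\operatorname{Im}t|\le\theta$ with values in complex $L^p$, and that $\|F(t)\|_p\le Te^{|\operatorname{Re}t|}$. Let $\nu$ be a positive measure on $[-\ell/2,\ell/2]$ of finite mass $|\nu|$. Then there is a positive measure $\nu'$ of the same mass, with at most $N$ atoms, all in the convex hull of the support of $\nu$, such that*
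$$\Big\|\int F\,d(\nu-\nu')\Big\|_p\le C_{\ell,\theta}\,T\,|\nu|\exp\{-(1-\eta)\,2\pi\theta N/\ell\}.$$

**Proof.** The map $z=\tanh(\pi t/4\theta)$ carries the strip onto the unit disc. The function $k(t)=-\log|\tanh(\pi t/4\theta)|$ is positive, decreases in $|t|$, and has integral $\pi\theta$ over the line. Choose $b$ with $\int_{-b}^bk\ge(1-\eta/4)\pi\theta$.

Place $2N-1$ equally spaced points $t_j$ across $[-\ell/2-b,\ell/2+b]$, and let $z_j$ be their images. The Blaschke product $\mathcal B$ with zeros $z_j$ satisfies $-\log|\mathcal B|=\sum_jk(t-t_j)$ for real $t$. For $|t|\le\ell/2$, comparison with the integral bounds this sum below by $(1-\eta)2\pi\theta N/\ell$.

Regarded as a function of $z$, $F$ has norm at most $CT|1-z^2|^{-1/2}$. Hermite's interpolation formula therefore applies on the unit circle:
$$F(z)-P(z)=\frac{\mathcal B(z)}{2\pi i}\oint\frac{F(z')\,dz'}{\mathcal B(z')(z'-z)}.$$
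Here $P$ is a polynomial of degree at most $2N-1$, with coefficients in $L^p$, divided by $\prod_j(1-z_jz)$. On the image of $[-\ell/2,\ell/2]$, the right side has norm at most $C_{\ell,\theta}T|\mathcal B(z)|$.

The $N$ point Gauss rule for the positive measure $\nu/\prod_j(1-z_jz)$ gives a measure $\nu'$ that integrates $P$ and the constants exactly. □

Let $\theta$ be the maximizer in the definition of $\beta$, so that
$$\theta/\beta=1+\sin^2\theta/\cos2\theta.$$
Parameterize the arc above an inner block by $F(t)=\varphi(\cdot\,;\mu,\mu^2/2\lambda_i)$, where $\mu=R^{i+1/2}e^t$. For real $r$,
$$\operatorname{Re}(re^{-i\theta}-1)^2=\cos2\theta\,\Big(r-\frac{\cos\theta}{\cos2\theta}\Big)^2-\frac{\sin^2\theta}{\cos2\theta}.$$
The same identity holds at smaller angles. So Lemma A.3 applies with $\ell=\log R$ and
$$T=C_R\sqrt L\,R^{-i(1-1/p)}\exp\{\lambda_i(\theta/\beta-1)\}.$$

Each source on the arc puts at least half its mass in $[R^i/2,2R^{i+1}]$, where $g_1\le f$. The $G_1$ mass of the arc is therefore at most $C_RR^{i(1-1/p)}e^{\lambda_i-(1+\eta)L}$. Using
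$$N_i=\lceil\kappa\lambda_i\log R/(1-\eta)\rceil$$
atoms, we incur an error of at most $C_R\sqrt L\,e^{-(1+\eta)L}$. By (i), $\sum N_i\le(1+C\eta)\kappa S(L)$.

On a vertical step, take $F(t)=\varphi(\cdot\,;\mu,ve^t)$. A step between inner blocks has length at most $\log(1/\eta)$ in $t$, and $T\le e^{CL}$. Hence $C_\eta L$ atoms give an error of at most $e^{-2L}$, where $C_\eta$ does not depend on $R$. All these steps together use at most $C_\eta L\Delta/\log R\le\eta S(L)$ atoms.

The arcs and steps belonging to end blocks are bounded in number. The same lemma handles them to accuracy $e^{-2L}$ with $O(L)=o(S(L))$ atoms.

Finally, assign the missing mass $1-|G_1|$ to one more component. If $p>1$, make this component so wide that its norm is negligible. If $p=1$, the missing mass is bounded by (A.3). We obtain a mixture with at most $(1+C\eta)\kappa S(L)$ components and error at most $e^{-(1-C\eta)L}$. Since $\eta$ is arbitrary, (i) completes the proof of Theorem 1. □

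**Remark A.1.** For the lognormal with $p=2$, we have $|\log x_0|+|\log x_1|=O(\sqrt L)$. By (A.3), the missing mass is at most $e^{-(1-C\eta)L+o(L)}$, so the last component may be standard normal. All absolute means, variances and reciprocal variances in the construction are then at most $e^{O(\sqrt L)}$.

### A.4. Proof of Theorem 2

Here $p=2$, and we write $c=c_n$. Every fixed power of $l$ is $n^{o(1)}$.

**Lemma A.4.** *There is a sequence $\delta_n=n^{-2/5+o(1)}$ such that, with probability tending to one, $\|\hat g-f\|\le\delta_n$ simultaneously for all filtering mixtures in $\mathscr F_m$ with $m\le(\log n)^2$.*

**Proof.** For a filtering mixture $g$, the bandwidth is given by $h^5=I_1/(nI_2)$, where
$$I_1=\int g\sum_{t,t'}\frac{\rho_t\rho_{t'}}{\sqrt{2\pi(\sigma_t^2+\sigma_{t'}^2)}},\qquad I_2=\Big\|\sum_tw_t\sigma_t^2\varphi''(\cdot\,;\mu_t,\sigma_t^2)\Big\|^2.$$
Clearly $l^{1/2}/C\le I_1\le Cl^{-1/2}$ and $I_2\le Cl^{-1/2}$. The Fourier transform of $\sum_t w_t\sigma_t^2\varphi(\cdot\,;\mu_t,\sigma_t^2)$ has real part at least $l/4$ on $[-l,l]$, so $I_2\ge l^7/C$. Thus $h\sigma_t=n^{-1/5+o(1)}$, uniformly over the filters.

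Differentiation gives $|\rho_t'|+|\rho_t''|\le Cl^{-4}(1+x^2)$, whatever the weights. Hence
$$\|\varphi_{h^2\sigma_t^2}*(\rho_tf)-\rho_tf\|\le\tfrac12h^2\sigma_t^2\|(\rho_tf)''\|\le n^{-2/5+o(1)}.$$

For the random part, let $P_n$ and $P$ be the empirical and true distributions. Let $\hat\nu$ be the Fourier transform of $\nu=(1+x^2)(P_n-P)$. The quantity
$$\|\nu\|_*^2=\int\frac{|\hat\nu(\omega)|^2}{1+n^{-2/5}\omega^2}\,d\omega$$
has expectation $O(n^{-4/5})$ and does not involve the filter.

If $\|\psi\|=1$, the function $\phi=(\psi*\varphi_{h^2\sigma_t^2})\rho_t/(1+x^2)$ satisfies $\|\phi\|+n^{-1/5}\|\phi'\|\le n^{o(1)}$. By duality,
$$\|\varphi_{h^2\sigma_t^2}*(\rho_t(P_n-P))\|\le n^{o(1)}\|\nu\|_*.$$
Sum over $t$ and apply Markov's inequality. □

We work on the event of Lemma A.4, intersected with $\{\hat f^1\in\mathscr F_1\}$. The rest of the argument is deterministic. Put $e_m=\min_{g\in\mathscr F_m}\|g-f\|$. For $m\le(\log n)^2$,
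$$\|\hat f^{m+1}-f\|\le e_{m+1}+2\delta_n,\qquad \delta_n=o(\sqrt c).$$

By Remark A.1, the upper bound of Theorem 1 is attained within the classes $\mathscr F_m$ whenever $L\asymp\log n$. The algorithm has stopped by the time $m\ge2$ and $e_m\le\sqrt c/4$. Therefore
$$\hat m_n\le(1+o(1))\,\kappa S(\tfrac a2\log n).\tag{A.4}$$

Let $g=\hat f^{\hat m_n}$, $r=f-g$ and $\epsilon=\|r\|$. Because the algorithm stopped,
$$\epsilon\le e_{\hat m_n+1}+2\sqrt c.\tag{A.5}$$
We shall show that $\epsilon\le n^{o(1)}\sqrt c$. Suppose instead that $\epsilon\ge n^{a'}\sqrt c$ along a subsequence, for some fixed $a'>0$.

*One more component helps little.* We use the greedy step of Li and Barron (2000). For $\phi\in\mathscr F_1$ and $0\le t\le1$, the mixture $(1-t)g+t\phi$ belongs to $\mathscr F_{\hat m_n+1}$. So (A.5) gives
$$\|r-t(\phi-g)\|^2\ge\epsilon^2-4\epsilon\sqrt c.$$
Take $t=(\epsilon\sqrt c)^{1/2}$ and put $\vartheta=\langle r,g\rangle$. Since $\|\phi-g\|\le n^{o(1)}$, we obtain
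$$\langle r,\phi\rangle\le\vartheta+\zeta\quad\text{for all }\phi\in\mathscr F_1,\qquad \zeta=(\epsilon\sqrt c)^{1/2}n^{o(1)}.\tag{A.6}$$
We may take $\zeta\ge\sqrt c$.

Let $g^*$ be a mixture from Remark A.1 with $\|g^*-f\|\le n^{-10}$. Averaging (A.6) over its components, and using $\langle r,f\rangle=\vartheta+\epsilon^2$, gives $\epsilon^2\le\zeta+n^{-9}$. Hence $\epsilon\le c^{1/6}n^{o(1)}$, and we may write $\epsilon=e^{-L}$ with $L\asymp\log n$. Also $\zeta\le e^{-(1+3\gamma)L}$ for some fixed $\gamma\in(0,1/4)$.

By (A.5), $e_{\hat m_n+1}\ge\epsilon/2$. The upper bound of Theorem 1 then gives
$$\hat m_n\le(1+o(1))\,\kappa S(L).\tag{A.7}$$

*The smoothed residual is nearly constant.* Let $\Psi=r*\varphi_l$. By (A.6), $\vartheta+\zeta-\Psi\ge0$ on $I=[-1/l,1/l]$.

Obtain $g_*$ from $g^*$ by subtracting $l$ from every variance. Then
$$\int\Psi g_*=\langle r,g^*\rangle\ge\vartheta-n^{-9},$$
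and $g_*$ has mass at most $n^{-10}$ outside $I$.

Every variance $v$ of $g^*$ satisfies $l(\log n)^2/v\to0$. Comparing components separately for $(x-\mu)^2\le v(\log n)^2$ and for larger $(x-\mu)^2$, we find $g_*\ge g^*/2-n^{-10}$. It follows that
$$\int_I(\vartheta+\zeta-\Psi)\,f\le5\zeta.$$
Consequently, on every block with $A(R^i)\ge e^{-\gamma L}$,
$$\int_{J_i}|\Psi-\vartheta|\le e^{-(1+2\gamma)L+o(L)}.\tag{A.8}$$
Here we have used that $R^i=e^{O(\sqrt L)}$, and that $f$ varies by a factor $e^{O(\sqrt L)}$ on the block.

*This requires too many components.* On these blocks we apply Lemma A.2 to $g*\varphi_l$, which has the same means as $g$. As the caloric function we take
$$\tilde U(x,s)=\begin{cases}U(x,s-l)-\vartheta,&s\ge l,\\ (f*\varphi_{l-s})(x)-\vartheta,&s<l.\end{cases}$$
It is continuous across $s=l$, and hence caloric there. Since $|\vartheta|\le e^{-L+o(L)}$ and $\sqrt l=o(R^i)$, we have $\tilde U\ge f(R^i)e^{-o(L)}$ on the region required.

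Take $\Lambda=\Lambda_i/(1+4\eta)$ and rescale as in Section A.2. Since $\tilde U(\cdot,0)-g*\varphi_l=\Psi-\vartheta$, inequality (A.8) supplies the second hypothesis of Lemma A.2 with the present $\gamma$. The first hypothesis holds because $\|\Psi\|\le e^{-L}$ and $f*\varphi_l\le n^{-10}$ on $[-\eta R^i,-\eta R^i/2]$.

These blocks cover a fraction $\sqrt\gamma+o(1)$ of $[\log x_0,\log x_1]$. They therefore contribute at least $\sqrt\gamma\,S(L)/2$ to $\sum\Lambda_i\log R$. Treating the other central blocks as before, we improve (A.2) to
$$\hat m_n\ge(1-C\eta)(1-b/\log R)\big(1+\tfrac12\beta\gamma^{3/2}\big)\,\kappa S(L).$$
For small $\eta$ and large $R$, this contradicts (A.7).

Thus $\epsilon\le n^{-a/2+o(1)}$, and the lower bound of Theorem 1 shows that (A.4) is an asymptotic equality. The same lower bound, combined with (A.4), gives $\epsilon\ge n^{-a/2-o(1)}$. Finally, $S(L)\sim\frac{4\sqrt2}{3}\tau L^{3/2}$, so
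$$S(\tfrac a2\log n)\sim\tfrac23\,\tau\,(a\log n)^{3/2}.\qquad\square$$
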